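# Coarse Dilation: Low-Rank Optimizer States with Polylogarithmic Dependence on Sharpness under Pointwise Coarse–Fine Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-efficient optimizers precondition an $m\times n$ weight matrix in a rank-$r$ coarse space and only rescale its orthogonal complement. Their convergence bounds do not show that this removes the curvature of the coarse space. We prove that a method of this form can remove it, even when the coarse space is unknown and moves.

We consider nonconvex objectives whose Hessian at each point $W$ lies, up to $\pm LI$, between left multiplication by $C(W)$ and by $\kappa C(W)$. Here $C(W)\succeq0$ has rank at most $r$, and no bound on its variation is assumed. Up to $rn$ Hessian eigenvalues may be as large as $\Lambda\gg L$. From initial gap $\Delta$, our method, **Coarse Dilation**, comes within $\varepsilon/L$ of an $\varepsilon$-stationary point after

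$$O\big(\kappa r^2\log^2(e\Lambda/L)\,(1+L\Delta/\varepsilon^2)\big)$$

gradient evaluations. This count is independent of $m$ and $n$. The method stores $O(rm)$ numbers besides the weights and the current gradient. It tolerates gradient errors up to a small multiple of $\varepsilon$, and with exact gradients it converges linearly under the Polyak–Łojasiewicz inequality. On wide quadratics in the class with $r=O(\log(\Lambda/L))$, it needs polylogarithmically many steps in $\Lambda/L$, whereas every gradient-span method needs $\Omega(\sqrt{\Lambda/L})$.

## 1 Introduction

The optimizer states of a large language model can occupy more memory than its weights. GaLore (Zhao et al., 2024) keeps these states only in a low-rank subspace. FiRA (Chen et al., 2026) and APOLLO (Zhu et al., 2025) recover full-rank updates through inexpensive rescaling. OrthVMS (Anonymous, 2026) interprets this design as a two-scale preconditioner, with a detailed metric on a *coarse space* and scalar metrics on the orthogonal *fine space*.

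Such a preconditioner should let the optimizer move at a speed set by the mild curvature of the fine space. The convergence theorem for OrthVMS does not show this. Its step size is limited by the largest curvature, and its bound contains a nonvanishing term for changes of the coarse basis.

There are two obstacles. First, a rank-$r$ coarse space has dimension $rn$, so treating its directions individually takes too many steps and too much memory. Second, a preconditioner learned at one point can be wrong at the next. Table 1 summarizes how earlier analyses deal with curvature.

**Table 1:** Guarantees for non-quadratic objectives with $rn$ sharp directions.

| Approach | Curvature model | Extra state | Cost of sharpness |
|---|---|---|---|
| OrthVMS | Global smoothness | $O(r(m+n))$ | Polynomial |
| One-sided Shampoo | One fixed matrix bound | $O(m^2)$ | Polynomial |
| Spectral preconditioning | Lipschitz Hessian | $rn$ full-size vectors | Polynomial in the Hessian Lipschitz constant |
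| **Coarse Dilation** | Pointwise (Assumption 1) | $O(rm)$ | Polylogarithmic |

We therefore ask:

*If some coarse–fine preconditioner fits the Hessian at each point, can an optimizer with low-rank state converge nearly as if it knew all these preconditioners?*

The answer is yes for preconditioners shared by the columns, up to factors polynomial in the rank and polylogarithmic in the sharpness. Our contributions are as follows:

- **A convergence guarantee governed by the fine space.** Under Assumptions 1 and 2, a period of $O(\kappa r^2\log^2(e\Lambda/L))$ steps makes the progress of one normalized gradient step on an $L$-smooth function (Theorems 1 and 2). The bounds contain no dimension and no basis-variation term.
- **A structure theorem for moving coarse spaces.** Around any point and at any energy scale, a single space of rank $16r$ can replace all the pointwise coarse spaces (Lemma A.2).
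- **An exponential separation.** Methods that stay in the span of their gradients cannot achieve this rate, even with unlimited memory (Proposition 1).

## 2 Related Work

**Memory-efficient optimizers.** GoLore (He et al., 2024) and LDAdam (Robert et al., 2025) have convergence bounds that are polynomial in the global smoothness constant. We take the coarse–fine decomposition, and the problem posed by basis variation, from OrthVMS. Our algorithm is different, and we make no new claim about OrthVMS itself.

**Structured and sketched preconditioning.** Smooth analyses of one-sided Shampoo (Xie et al., 2025, An et al., 2025) assume that one matrix dominates the Hessian everywhere, and their rates grow with its trace. Frequent Directions (Ghashami et al., 2016) has been used to compress online Newton, AdaGrad, and Shampoo (Luo et al., 2016, Feinberg et al., 2023, Yang et al., 2026). We use this sketch unchanged. Our update is a matrix form of Shor's (1970) space dilation, and its determinant argument follows the ellipsoid method (Nemirovski & Yudin, 1983).

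**Optimization with separated scales.** Liu et al. (2023) and Doikov et al. (2024) deflate large Hessian eigenvalues. They pay for each eigenvector and, beyond quadratics, bound the variation of the Hessian. Kelner et al. (2022) allow scales of any multiplicity in fixed noninteracting subspaces, at a cost exponential in the number of scales. Zhang & Sra (2025) and Lin & Zhang (2026) handle finitely many unknown smooth pieces using bundles of full gradients. To our knowledge, no earlier guarantee is both independent of the number of sharp directions and polylogarithmic in their curvature when those directions move.

## 3 Preliminaries

### 3.1 Coarse and Fine Spaces

We use the Frobenius inner product and norm on $\mathbb R^{m\times n}$. For a positive definite $m\times m$ matrix $A$, let $\|B\|_A^2=\operatorname{tr}(B^\top AB)$. An orthogonal projector $\Pi$ on $\mathbb R^m$ splits $B$ into a coarse part $\Pi B$ and a fine part $\Pi^\perp B=(I-\Pi)B$. Eigenvalues are listed in decreasing order, and arithmetic is exact.

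### 3.2 Pointwise Coarse–Fine Curvature

Let $f:\mathbb R^{m\times n}\to\mathbb R$ be twice continuously differentiable. Fix $1\le r\le m$, $\kappa\ge3$, and $L>0$.

**Assumption 1** (Pointwise structure). For every $W$ there is a positive semidefinite $m\times m$ matrix $C(W)$ of rank at most $r$ such that, for all $B$,

$$\langle B,C(W)B\rangle-L\|B\|^2\le\nabla^2f(W)[B,B]\le\kappa\langle B,C(W)B\rangle+L\|B\|^2. \tag{1}$$

**Assumption 2** (Finite sharpness and gap). There is $\Lambda\ge L$ with $\nabla^2f\preceq\Lambda I$ everywhere. The infimum $f_*$ is finite, and the initial point satisfies $f(Z_0)-f_*\le\Delta$ for some $\Delta>0$. We write $\chi=\Lambda/L$.

The optimizer has no access to $C(W)$, whose range and eigenvalues may both depend on $W$. The constant $\kappa$ measures how unevenly the sharp curvature acts across columns. If (1) holds with matrices of any rank satisfying $\lambda_{r+1}(C(W))\le\lambda$, then truncating them gives Assumption 1 with $L+\kappa\lambda$ in place of $L$.

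### 3.3 Stationarity

In a sharp valley, a point very close to a minimizer can have a large gradient. We therefore use the near-stationarity measure of weakly convex optimization (Davis & Drusvyatskiy, 2019):

$$\mathcal G_\rho(Z)=\min\{\|\nabla f(U)\|:\|U-Z\|\le\rho\}.$$

## 4 Method

### 4.1 Coarse–Fine Preconditioning

The state is a matrix $S=P\operatorname{Diag}(d)P^\top\succeq0$ of rank below $q=32r$, where $P$ has orthonormal columns. The metric $A=I+S$ gives the direction

$$A^{-1}G=P\,(I+\operatorname{Diag}(d))^{-1}P^\top G+(I-PP^\top)G. \tag{2}$$

The first term is a preconditioned coarse update, and the second is the fine residual.

### 4.2 Updating the Coarse Space

The routine $\operatorname{Sketch}(S,\Gamma)$ is Frequent Directions. It splits the columns of $\Gamma$ into batches of $q$, the last possibly smaller. For each batch $\Gamma'$ it sets

$$S\leftarrow(S+\Gamma'\Gamma'^\top-\lambda I)_+,\qquad\lambda=\lambda_q(S+\Gamma'\Gamma'^\top). \tag{3}$$

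Here $(\cdot)_+$ replaces negative eigenvalues by zero, and $\lambda=0$ if $q>m$.

### 4.3 Algorithm and Refresh

The state is cleared every $N$ steps. A period with radius $\rho$ uses

$$N=\big\lceil2^{42}\kappa r^2\log^2(e\chi)\big\rceil,\qquad\eta=\frac{\rho}{8\sqrt N},\qquad\gamma=\frac{2^{-11}}{\sqrt{\kappa N}},\qquad\tau=\frac{L\rho^2}{\eta}. \tag{4}$$

**Algorithm 1** Coarse Dilation

**Input:** $Z_0$ and radii $\rho_0,\dots,\rho_{K-1}$. For $k=0,\dots,K-1$:

1. Set $W_0=Z_k$ and $S_0=0$. Choose the parameters (4) with $\rho=\rho_k$.
2. For $t=0,\dots,N-1$, receive $G_t=\nabla f(W_t)+\xi_t$, let $A_t=I+S_t$, and compute

$$\theta_t=\max\{\tau,\|G_t\|_{A_t^{-1}}\},\qquad\widehat G_t=G_t/\theta_t,$$

$$W_{t+1}=W_t-\eta A_t^{-1}\widehat G_t,\qquad S_{t+1}=\operatorname{Sketch}(S_t,\sqrt\gamma\,\widehat G_t).$$

3. Set $Z_{k+1}=W_N$.

### 4.4 Memory and Computational Cost

The norm $\|G_t\|_{A_t^{-1}}$ and the update (2) can be computed one column at a time. Each application of (3) needs the SVD of a matrix with $m$ rows and at most $2q$ columns. State and workspace together take $O(rm)$ numbers, and a step takes $O(mr(n+r))$ operations. The method keeps no momentum or earlier weights, and it never evaluates $f$.

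## 5 Convergence Analysis

**Theorem 1** (Nonconvex objectives). *Under Assumptions 1 and 2, run Algorithm 1 with a constant radius $\rho>0$. Suppose that every gradient error satisfies $\|\xi_t\|\le L\rho$. Then, for all $K\ge1$,*

$$\frac1K\sum_{k=0}^{K-1}\mathcal G_\rho(Z_k)\le\frac{4\Delta}{\rho K}+2056\,L\rho. \tag{5}$$

*With $\rho=\varepsilon/(4112L)$, the average is at most $\varepsilon$ after*

$$T=NK=O\big(\kappa r^2\log^2(e\chi)\,(1+L\Delta/\varepsilon^2)\big)$$

*gradient evaluations.*

Bound (5) has the form of the classical bound for $K$ normalized gradient steps on an $L$-smooth function. The sharpness enters only through the logarithm in $N$.

The errors may be adversarial, so the theorem also covers minibatches. Suppose that sample gradients are conditionally unbiased and lie within $\upsilon$ of $\nabla f(W_t)$. The mean of $b$ samples has error at least $x$ with probability at most $2\exp(-bx^2/(2\upsilon^2))$ (Pinelis, 1994). Hence (5) holds with probability at least $1-\alpha$ whenever $b\ge2\upsilon^2\log(2T/\alpha)/(L\rho)^2$.

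**Theorem 2** (Linear convergence). *Under Assumptions 1 and 2, suppose that $\|\nabla f\|^2\ge2\mu(f-f_*)$ everywhere, where $0<\mu\le L$. Run Algorithm 1 with*

$$\rho_k=2^{-13}\frac{\sqrt{\mu\Delta_k}}{L},\qquad\Delta_k=\Big(1-2^{-18}\frac\mu L\Big)^k\Delta,$$

*and with gradient errors at most $L\rho_k$ in period $k$. Then $f(Z_k)-f_*\le3\chi\Delta_k$ for every $k$. In particular, a gap of $\varepsilon\le\Delta$ is reached after*

$$O\Big(\kappa r^2\,\frac L\mu\,\log^2(e\chi)\log\frac{3\chi\Delta}{\varepsilon}\Big)$$

*gradient evaluations.*

The proofs, given in Appendix A, rest on two facts. First, a gradient difference controls its inner products with all columns of the displacement at once (Lemma A.1). This lets us enlarge one metric shared by all columns, which removes $n$. Second, the suitably scaled gradients of a period lie near one coarse space (Lemma A.2). This limits how often the metric can be enlarged, which removes $m$.

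## 6 Examples and a Lower Bound

### 6.1 Objectives in the Class

**Linear layers.** Let $f(W)=\sum_i\ell_i(W^\top x_i)+h(W)$, where $h$ is any $L$-smooth $C^2$ function. Suppose that each $\nabla^2\ell_i$ lies between $a_i(W)I$ and $\kappa a_i(W)I$ for some $a_i(W)\ge0$. Then (1) holds with the weighted input covariance $C(W)=\sum_ia_i(W)x_ix_i^\top$. After the truncation in Section 3.2, its $r$ largest eigenvalues enter the bounds only through logarithms.

**Moving coarse spaces.** Take arbitrary unit vectors $p_1,\dots,p_M$ and centers $X_1,\dots,X_M$ more than distance 2 apart. Let $\zeta\ge0$ be a fixed smooth radial cutoff, supported in the unit ball and equal to 1 near the origin. For $0<\omega\le1$, define

$$f(W)=\tfrac12\|W\|^2+c\sum_i\zeta(W-X_i)\big(\|p_i^\top(W-X_i)\|^2+\omega^2\big)^{3/4}.$$

The Hessian of $(\|y\|^2+\omega^2)^{3/4}$ has eigenvalues between $3/4$ and $3/2$ times $(\|y\|^2+\omega^2)^{-1/4}$. The terms involving derivatives of $\zeta$ are bounded independently of $\omega$. For a small absolute $c>0$, the function is therefore $\frac12$-strongly convex and satisfies Assumption 1 with $r=1$, $\kappa=3$, and $L=2$.

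The Hessian is the identity outside the balls. At $X_i$ it has $n$ eigenvalues of order $\omega^{-1/2}$, with left direction $p_i$. Every fixed preconditioner thus leaves a global condition number $\Omega(\omega^{-1/2})$.

### 6.2 Gradient-Span Methods

A gradient-span method satisfies $W_t\in W_0+\operatorname{span}\{\nabla f(W_0),\dots,\nabla f(W_{t-1})\}$. This class includes momentum and conjugate gradients. It also includes BFGS, L-BFGS, and full-matrix AdaGrad when they start from a scalar metric.

**Proposition 1.** *Let $\chi\ge9$, $r=\lceil\log_3\chi\rceil$, $m\ge r$, and $n>T\ge1$. There are a point $W_0$ and an $L$-strongly convex quadratic $f$, satisfying Assumptions 1 and 2 with $\kappa=3$ and $f_*=0$, on which every gradient-span method has*

$$f(W_T)\ge e^{-6T/\sqrt\chi}f(W_0)>0.$$

These methods need $\Omega(\sqrt\chi)$ steps to halve the gap. By Theorem 2, Coarse Dilation needs $O(\log^5\chi)$.

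## 7 Limitations and Future Work

The bounds are useful only when $\kappa$ is moderate. Sharp curvature on both sides of the matrix is not covered, and neither are the widely different column scales that OrthVMS can represent. We do not show that the factor $\kappa r^2$ is optimal. Theorem 1 controls gradients near the iterates, rather than at them. Noise that grows with the sharpness requires a larger batch. Finally, the parameters use known bounds on the problem constants, the numerical constants are far from practical, and we report no experiments.

## 8 Conclusion

Under pointwise coarse–fine curvature, $O(rm)$ optimizer state reduces the cost of $rn$ sharp directions to a factor polynomial in $r$, $\kappa$, and the logarithm of their sharpness. The coarse space may move, and no bound on its variation is needed.

## References

An, K., et al. ASGO: Adaptive structured gradient optimization. arXiv:2503.20762, 2025.

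Anonymous. OrthVMS: Orthogonal variational multiscale correction for full-rank updates with low-rank optimizer states. ICLR 2027 submission, 2026.

Awerbuch, B., and Kleinberg, R. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.

Carmon, Y., et al. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.

Chen, X., et al. Fira: Can we achieve full-rank training of LLMs under low-rank constraint? *NeurIPS 38*, 2026.

Davis, D., and Drusvyatskiy, D. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.

Doikov, N., Stich, S., and Jaggi, M. Spectral preconditioning for gradient methods on graded non-convex functions. arXiv:2402.04843, 2024.

Feinberg, V., et al. Sketchy: Memory-efficient adaptive regularization with Frequent Directions. arXiv:2302.03764, 2023.

Ghashami, M., Liberty, E., Phillips, J., and Woodruff, D. Frequent Directions: Simple and deterministic matrix sketching. *SIAM J. Comput.*, 2016.

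He, Y., et al. Subspace optimization for large language models with convergence guarantees. arXiv:2410.11289, 2024.

Kelner, J., et al. Big-step-little-step: Efficient gradient methods for objectives with multiple scales. *COLT*, 2022.

Kovalev, L. Quasiconformal geometry of monotone mappings. *J. London Math. Soc.*, 2007.

Lin, Z., and Zhang, Z. Accelerated prox-level methods for unknown piecewise-smooth optimization I. arXiv:2601.14680, 2026.

Liu, Y., et al. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.

Luo, H., et al. Efficient second order online learning by sketching. arXiv:1602.02202, 2016.

Nemirovski, A., and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

Robert, T., et al. LDAdam: Adaptive optimization from low-dimensional gradient statistics. *ICLR*, 2025.

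Shor, N. Utilization of the operation of space dilatation in the minimization of convex functions. *Cybernetics*, 1970.

Xie, S., et al. Structured preconditioners in adaptive optimization: A unified analysis. *ICML*, 2025.

Yang, S., et al. Efficient preconditioned optimization methods with Frequent Directions. arXiv:2610.16792, 2026.

Zhang, Z., and Sra, S. Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. arXiv:2507.19465, 2025.

Zhao, J., et al. GaLore: Memory-efficient LLM training by gradient low-rank projection. arXiv:2403.03507, 2024.

Zhu, H., et al. APOLLO: SGD-like memory, AdamW-level performance. *MLSys*, 2025.

## A Theoretical Results

### A.1 Conventions

Assumptions 1 and 2 are in force through Section A.5. Since $\nabla^2f\succeq-LI$,

$$f(V)\ge f(U)+\langle\nabla f(U),V-U\rangle-\tfrac L2\|V-U\|^2. \tag{A.1}$$

Let $F=f+L\|\cdot\|^2$ and $H(W)=LI+C(W)$. Because $\kappa\ge3$,

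$$\|B\|_{H(W)}^2\le\nabla^2F(W)[B,B]\le\kappa\langle B,C(W)B\rangle+3L\|B\|^2\le\kappa\|B\|_{H(W)}^2. \tag{A.2}$$

The function $F$ is $L$-strongly convex and $3\Lambda$-smooth.

We also use Ky Fan's inequality: if $X\succeq0$ and $\Pi$ is a projector of rank at most $j$, then $\sum_{i>j}\lambda_i(X)\le\operatorname{tr}(\Pi^\perp X)$.

### A.2 Geometry of the Gradients

The first lemma is a matrix analogue of the angle condition for monotone maps (Kovalev, 2007).

**Lemma A.1** (Column angle inequality). *If $E=W-U$ and $Y=\nabla F(W)-\nabla F(U)$, then*

$$\|Y^\top E\|\le\sqrt\kappa\,\langle Y,E\rangle.$$

*Proof.* Let $Q$ be an $n\times n$ matrix of spectral norm at most 1. At every point, (A.2) gives

$$\nabla^2F[EQ,EQ]\le\kappa\|EQ\|_H^2\le\kappa\|E\|_H^2\le\kappa\nabla^2F[E,E].$$

By Cauchy–Schwarz, $\nabla^2F[E,EQ]\le\sqrt\kappa\,\nabla^2F[E,E]$. Integrating from $U$ to $W$ gives $\langle E^\top Y,Q\rangle\le\sqrt\kappa\langle Y,E\rangle$. Take $Q=E^\top Y/\|E^\top Y\|$, or $Q=0$ if $E^\top Y=0$. ∎

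**Lemma A.2** (One coarse space per scale). *For every $U$ and $\delta>0$ there is a projector $\Pi$ of rank at most $16r$ with the following property. For all $W$, with $E$ and $Y$ as in Lemma A.1,*

$$\|\Pi^\perp Y\|\le56\sqrt{rL/\delta}\;\max\{\delta,\langle Y,E\rangle\}.$$

*Proof.* Let $\phi(E)=F(U+E)-F(U)-\langle\nabla F(U),E\rangle$. Its convex conjugate $\phi^*$ is $C^2$ and nonnegative, with $\phi^*(0)=0$. The set $\mathcal K=\{\phi^*\le\delta\}$ is compact and convex.

Each Hessian of $\phi^*$ is the inverse of $\nabla^2F(W')$ for some $W'$. Let $\Pi'$ project onto the range of $C(W')$. Taking $B=\Pi'^\perp\Gamma/(3L)$ and using (A.2), we obtain for every $\Gamma$

$$\nabla^2\phi^*[\Gamma,\Gamma]=\sup_B\big\{2\langle\Gamma,B\rangle-\nabla^2F(W')[B,B]\big\}\ge\frac{\|\Pi'^\perp\Gamma\|^2}{3L}. \tag{A.3}$$

Set $k=8r$ and $\beta=192kL\delta$. Choose $Y_1,\dots,Y_k\in\mathcal K$ to maximize the determinant of

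$$M_0=\beta I+\sum_{i=1}^kY_iY_i^\top.$$

*Step 1: half of the $Y_i$ lie near one coarse space.* On the cube $[0,1/k]^k$, define $h(z)=\phi^*(\sum_iz_iY_i)$. The argument of $\phi^*$ is a convex combination of $0$ and the $Y_i$, so $0\le h\le\delta$.

Let $c$ be the center of the cube, and let $z$ maximize $h(z)-8k\delta\|z-c\|^2$ over the cube. Comparison with $c$ gives $8k\|z-c\|^2\le1$. A coordinate at an endpoint contributes $1/(4k^2)$ to $\|z-c\|^2$. Hence the set $J$ of interior coordinates has size at least $k/2=4r$.

For $i\in J$, maximality gives $\partial_i^2h(z)\le16k\delta$. Apply (A.3) at the point $\sum_iz_iY_i$. It provides a single projector $\Pi'$ of rank at most $r$ such that

$$\|\Pi'^\perp Y_i\|^2\le48kL\delta=\beta/4\qquad(i\in J).$$

*Step 2: one of the $Y_i$ is nearly redundant.* Let $X_J=\sum_{i\in J}Y_iY_i^\top$. Since $M_0\succeq\beta I+X_J$, Ky Fan's inequality gives

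$$\sum_{i\in J}\|Y_i\|_{M_0^{-1}}^2\le\operatorname{tr}\big(X_J(\beta I+X_J)^{-1}\big)\le r+\frac{\operatorname{tr}(\Pi'^\perp X_J)}\beta\le r+\frac{|J|}4\le\frac{|J|}2.$$

Choose $s$ with $\|Y_s\|_{M_0^{-1}}^2\le1/2$, and let $M=M_0-Y_sY_s^\top$. Then

$$\det M=\det M_0\cdot\det(I-Y_s^\top M_0^{-1}Y_s)\ge\tfrac12\det M_0.$$

*Step 3: the remaining matrices control all of $\mathcal K$.* We use the maximum-volume exchange argument, as for barycentric spanners (Awerbuch & Kleinberg, 2008). For any $\Gamma\in\mathcal K$,

$$\big(1+\|\Gamma\|_{M^{-1}}^2\big)\det M\le\det(M+\Gamma\Gamma^\top)\le\det M_0\le2\det M.$$

Thus $\|\Gamma\|_{M^{-1}}\le1$ on $\mathcal K$. In particular,

$$\operatorname{tr}(I-\beta M^{-1})=\sum_{i\ne s}\|Y_i\|_{M^{-1}}^2\le k.$$

Since $M\succeq\beta I$, at most $2k=16r$ eigenvalues of $M$ exceed $2\beta$. Let $\Pi$ project onto their eigenvectors. Every $\Gamma\in\mathcal K$ then satisfies

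$$\|\Pi^\perp\Gamma\|^2\le2\beta=3072\,rL\delta.$$

Finally, $Y=\nabla\phi(E)$ has $\phi^*(Y)=\langle Y,E\rangle-\phi(E)\le\langle Y,E\rangle$. By convexity, $\delta Y/\max\{\delta,\langle Y,E\rangle\}$ lies in $\mathcal K$. The claim follows because $\sqrt{3072}<56$. ∎

### A.3 Sketch and Update Bounds

In this section and the next, fix one period with radius $\rho$ and errors $\|\xi_t\|\le L\rho$. By construction, $A_t\succeq I$ and $\|\widehat G_t\|_{A_t^{-1}}\le1$. The parameters (4) satisfy

$$N\eta^2=\rho^2/64,\qquad\gamma\sqrt\kappa\,\rho=\eta/256,\qquad\gamma\le1/2. \tag{A.4}$$

**Lemma A.3** (Determinant bound). *Let $X=\gamma\sum_{t<N}\widehat G_t\widehat G_t^\top$. For every projector $\Pi$ of rank at most $16r$,*

$$\frac\gamma2\sum_{t<N}\|\widehat G_t\|_{A_t^{-1}}^2\le16r\log(1+\operatorname{tr}X)+3\operatorname{tr}(\Pi^\perp X).$$

*Proof.* One application of (3) removes a matrix $D$ with $0\preceq D\preceq\lambda I$ and $\operatorname{tr}D\ge q\lambda$. Hence $\operatorname{tr}(\Pi D)\le\frac12\operatorname{tr}D$.

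Let $D_t$ be the total removed at step $t$, so that

$$A_{t+1}+D_t=A_t+\gamma\widehat G_t\widehat G_t^\top. \tag{A.5}$$

Summing gives $X=S_N+\sum_tD_t$. Therefore

$$\sum_t\operatorname{tr}D_t\le2\sum_t\operatorname{tr}(\Pi^\perp D_t)\le2\operatorname{tr}(\Pi^\perp X).$$

Taking determinants in (A.5) and using $A_{t+1}\succeq I$ gives

$$\log\det A_t+\log\big(1+\gamma\|\widehat G_t\|_{A_t^{-1}}^2\big)\le\log\det A_{t+1}+\operatorname{tr}D_t.$$

Sum over $t$, using $A_0=I$ and $\log(1+x)\ge x/2$ on $[0,1]$. The claim follows because Ky Fan's inequality gives

$$\log\det A_N\le\log\det(I+X)\le16r\log(1+\operatorname{tr}X)+\operatorname{tr}(\Pi^\perp X).\qquad∎$$

**Lemma A.4** (One step). *For any $V$, with $E=W_t-V$,*

$$\|W_{t+1}-V\|_{A_{t+1}}^2\le\|E\|_{A_t}^2-\frac2{\theta_t}\Big(\eta\langle G_t,E\rangle-\gamma\|E\|_{A_t}\|G_t^\top E\|\Big)+2\eta^2.$$

*Proof.* Let $E'=E-\eta A_t^{-1}\widehat G_t$. By (A.5), the left side is at most $\|E'\|_{A_t}^2+\gamma\|\widehat G_t^\top E'\|^2$. The first term satisfies

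$$\|E'\|_{A_t}^2\le\|E\|_{A_t}^2-2\eta\langle\widehat G_t,E\rangle+\eta^2.$$

For the second, $\|\widehat G_t^\top E\|\le\|E\|_{A_t}$ and $\|\widehat G_t^\top A_t^{-1}\widehat G_t\|\le1$ give

$$\|\widehat G_t^\top E'\|^2\le2\|E\|_{A_t}\|\widehat G_t^\top E\|+2\eta^2.$$

Combine these bounds and use $\gamma\le1/2$. ∎

### A.4 Progress in One Period

We compare a period with exact minimization over a ball, in the spirit of Carmon et al. (2020). Let $U$ minimize $f$ on the closed ball of radius $\rho$ around $W_0$. Set

$$g=\|\nabla f(U)\|,\qquad\delta=\tfrac14g\rho+512L\rho^2,\qquad\mathcal S=\{V:f(V)\le f(U)+\delta\}.$$

**Lemma A.5** (Reaching the sublevel set). *Some $W_t$ with $t<N$ lies in $\mathcal S$.*

*Proof.* Suppose not. Write

$$E_t=W_t-U,\qquad Y_t=\nabla F(W_t)-\nabla F(U),\qquad s_t=\langle G_t,E_t\rangle,\qquad u_t=s_t/\theta_t.$$

Then $G_t=Y_t+R_t$, where $R_t=\nabla f(U)-2LE_t+\xi_t$.

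*Step 1: the distance to $U$ stays bounded.* Assume that $\|E_t\|_{A_t}\le2\rho$, which holds at $t=0$. By (A.1) and the error bound,

$$s_t\ge f(W_t)-f(U)-4L\rho^2\ge\delta/2\ge256L\rho^2. \tag{A.6}$$

It follows that

$$\|R_t\|\le g+5L\rho\le4\delta/\rho\le8s_t/\rho,\qquad\langle Y_t,E_t\rangle\le17s_t. \tag{A.7}$$

Lemma A.1 now gives $\|G_t^\top E_t\|\le17\sqrt\kappa\,s_t+16s_t\le33\sqrt\kappa\,s_t$. By (A.4),

$$\gamma\|E_t\|_{A_t}\|G_t^\top E_t\|\le\tfrac{66}{256}\eta s_t\le\tfrac12\eta s_t.$$

Lemma A.4 therefore yields

$$\|E_{t+1}\|_{A_{t+1}}^2\le\|E_t\|_{A_t}^2-\eta u_t+2\eta^2.$$

Since $u_t>0$, induction gives $\|E_t\|_{A_t}^2\le\rho^2+2N\eta^2\le2\rho^2$ throughout the period. We also have $u_t\le\|E_t\|_{A_t}\le2\rho$. Summing the recursion gives

$$\sum_{t<N}u_t\le16\rho\sqrt N,\qquad\sum_{t<N}u_t^2\le32\rho^2\sqrt N. \tag{A.8}$$

*Step 2: at least half of the steps are normalized.* If $\theta_t=\tau$, then (A.6) gives $u_t\ge256\eta=32\rho/\sqrt N$. By (A.8), this happens at most $N/2$ times. At every other step $\|\widehat G_t\|_{A_t^{-1}}=1$. Hence

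$$\frac\gamma2\sum_{t<N}\|\widehat G_t\|_{A_t^{-1}}^2\ge\frac{\gamma N}4=2^{-13}\sqrt{N/\kappa}\ge256\,r\log(e\chi). \tag{A.9}$$

*Step 3: the determinant cannot grow that much.* Take $\Pi$ from Lemma A.2 for these $U$ and $\delta$. Using $\delta\ge512L\rho^2$, (A.6), and (A.7),

$$\|\Pi^\perp G_t\|\le\Big(\frac{56\cdot17}{\sqrt{512}}\sqrt r+8\Big)\frac{s_t}\rho\le64\sqrt r\,\frac{s_t}\rho.$$

Smoothness of $F$ gives $\|Y_t\|\le6\Lambda\rho$. Together with (A.6) and (A.7), this implies $\|G_t\|\le9\chi s_t/\rho$.

Divide both bounds by $\theta_t$ and apply (A.8). The matrix $X$ of Lemma A.3 satisfies

$$\operatorname{tr}(\Pi^\perp X)\le\frac{64r}{\sqrt\kappa}\le64r,\qquad\operatorname{tr}X\le\frac{81\chi^2}{64\sqrt\kappa}\le\chi^2.$$

Lemma A.3 then bounds the left side of (A.9) by

$$16r\log(1+\chi^2)+192r<256\,r\log(e\chi),$$

a contradiction. ∎

The algorithm cannot tell when it reaches $\mathcal S$, and it has no memory to save that iterate. The next lemma shows that it stays close to $\mathcal S$ anyway.

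**Lemma A.6** (Staying near the sublevel set). *There is $V\in\mathcal S$ with $\|W_N-V\|\le\rho/4$.*

*Proof.* Let $d_t=\min_{V\in\mathcal S}\|W_t-V\|_{A_t}$. We claim that

$$d_t\le\rho/4\quad\Longrightarrow\quad d_{t+1}^2\le d_t^2+4\eta^2.$$

Lemma A.5 gives a time with $d_t=0$. Induction from that time then gives $d_N^2\le4N\eta^2=\rho^2/16$, which proves the lemma because $A_N\succeq I$.

To prove the claim, let $V$ attain $d_t$ and put $E=W_t-V$. If $E=0$, the claim follows from Lemma A.4.

Otherwise $\nabla f(V)=\nu A_tE$ for some $\nu\ge0$. Indeed, if this failed, the direction

$$B=\frac{A_tE}{\|A_tE\|}-\frac{\nabla f(V)}{\|\nabla f(V)\|}$$

would satisfy $\langle\nabla f(V),B\rangle<0<\langle A_tE,B\rangle$. A short move from $V$ along $B$ would stay in $\mathcal S$ and reduce the distance to $W_t$.

Let $Y=\nabla F(W_t)-\nabla F(V)$ and $Q=Y+\nu A_tE$. Lemma A.1 and the bound $\|E^\top A_tE\|\le\langle A_tE,E\rangle$ give

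$$\|Q^\top E\|\le\sqrt\kappa\,\langle Q,E\rangle.$$

We have $G_t=Q+R$ with $R=\xi_t-2LE$, and $\|R\|\|E\|\le L\rho^2/2$. By (A.4),

$$\eta\langle G_t,E\rangle-\gamma d_t\|G_t^\top E\|\ge(\eta-\gamma\rho\sqrt\kappa)\langle Q,E\rangle-(\eta+\gamma\rho)\frac{L\rho^2}2\ge-\eta L\rho^2.$$

Since $\theta_t\ge\tau=L\rho^2/\eta$, Lemma A.4 proves the claim. ∎

### A.5 Proofs of the Main Theorems

Both schedules satisfy $\rho_{k+1}\ge\rho_k/2$. Let $U_k$ and $g_k$ be the quantities $U$ and $g$ of period $k$. Set $V_0=Z_0$, and let $V_{k+1}$ be the point that Lemma A.6 gives for period $k$. Then $\|V_k-Z_k\|\le\rho_k/2$, and

$$f(V_{k+1})\le f(U_k)+\tfrac14g_k\rho_k+512L\rho_k^2. \tag{A.10}$$

If $g_k>0$, then $U_k$ lies on the boundary of its ball and $\nabla f(U_k)$ points toward $Z_k$. In all cases, therefore, $\langle\nabla f(U_k),Z_k-U_k\rangle=g_k\rho_k$. Inequality (A.1) gives

$$f(V_k)\ge f(U_k)+\tfrac12g_k\rho_k-2L\rho_k^2.$$

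Combining this with (A.10) yields

$$f(V_{k+1})\le f(V_k)-\tfrac14g_k\rho_k+514L\rho_k^2. \tag{A.11}$$

*Proof of Theorem 1.* Sum (A.11) over $k<K$. Since $f(V_0)-f(V_K)\le\Delta$ and $\mathcal G_\rho(Z_k)\le g_k$, we obtain (5). With $\rho=\varepsilon/(4112L)$ and $K=\lceil8\Delta/(\rho\varepsilon)\rceil$, each term on the right of (5) is at most $\varepsilon/2$. ∎

*Proof of Theorem 2.* We show by induction that $f(V_k)-f_*\le\Delta_k$. This holds at $k=0$. Note that $L\rho_k^2=2^{-26}(\mu/L)\Delta_k$.

If $g_k\ge2^{12}L\rho_k$, then (A.11) gives

$$f(V_{k+1})-f_*\le\Delta_k-510L\rho_k^2\le\Delta_{k+1}.$$

Otherwise $f(U_k)-f_*\le g_k^2/(2\mu)\le\Delta_k/8$, and (A.10) gives

$$f(V_{k+1})-f_*\le\Delta_k/8+1536L\rho_k^2\le\Delta_k/4\le\Delta_{k+1}.$$

It remains to pass from $V_k$ to $Z_k$. Assumption 2 implies $\|\nabla f\|^2\le2\Lambda(f-f_*)$. Expanding $f$ around $V_k$ and applying Young's inequality,

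$$f(Z_k)-f_*\le2\big(f(V_k)-f_*\big)+\Lambda\|Z_k-V_k\|^2\le2\Delta_k+\tfrac14\Lambda\rho_k^2\le3\chi\Delta_k.\qquad∎$$

### A.6 Proof of Proposition 1

We arrange the classical Chebyshev instance by rows. Let $Q_T$ be the degree-$T$ Chebyshev polynomial rescaled to $[L,\Lambda]$. Let $\lambda_1,\dots,\lambda_{T+1}$ be the points where it alternates between $\pm1$, and let $l_j$ be their Lagrange polynomials. The numbers $l_j(0)$ also alternate in sign, so

$$\Sigma:=\sum_j|l_j(0)|=|Q_T(0)|\le\Big(\frac{\sqrt\chi+1}{\sqrt\chi-1}\Big)^T\le e^{3T/\sqrt\chi}.$$

For each $j$, choose $i(j)\le r$ with $3^{i(j)-1}L\le\lambda_j\le3^{i(j)}L$. Define $f(W)=\frac12\sum_{i,j}h_{ij}W_{ij}^2$ as follows. Set $h_{i(j),j}=\lambda_j$. Give the remaining entries of row $i\le r$ the value $3^{i-1}L$, and give all later rows the value $L$.

All coefficients lie in $[L,\Lambda]$. Assumption 1 holds with $\kappa=3$ and

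$$C=L\operatorname{Diag}(1,3,\dots,3^{r-1},0,\dots,0).$$

Let $W_0$ be supported on the entries $(i(j),j)$, with $\frac12\lambda_j(W_0)_{i(j),j}^2=|l_j(0)|$. Then $f(W_0)=\Sigma$.

By induction, a gradient-span method has $W_T=p(\nabla^2f)W_0$ for a polynomial $p$ of degree at most $T$ with $p(0)=1$. Lagrange interpolation and Cauchy–Schwarz give

$$1=\Big(\sum_jl_j(0)p(\lambda_j)\Big)^2\le\Sigma\sum_j|l_j(0)|\,p(\lambda_j)^2=\Sigma f(W_T).$$

Therefore $f(W_T)/f(W_0)\ge\Sigma^{-2}\ge e^{-6T/\sqrt\chi}$. ∎
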